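# The Sample Must Keep Moving: Consistency and Optimal Rates in Reciprocal Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-greedy reciprocal learner holds $n$ data points, exchanges at most one of them per round, and refits by empirical risk minimization. Existing theory gives conditions under which data and parameters converge. It does not say whether the limit can be the minimizer of the population risk. We answer this question for binary labels and smooth, strongly convex losses. Convergence of the sample excludes consistency: for almost every population in a fixed family, a learner achieves both with probability zero. The parameters alone, however, can converge almost surely to the population optimum, even though $n$ stays fixed and the learner remembers nothing but its current sample. We determine the optimal speed up to logarithmic factors, jointly in the sample size, the accuracy and the freedom of data selection. For smooth populations on $d$ features, the rate is $t^{-1/2}$ under unrestricted selection and $t^{-1/(d+2)}$ under selection with bounded density. Below smoothness $d/2-1$ both exponents deteriorate, and we find them exactly.

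## 1. Introduction

A model that chooses its own training data should be able to do more with $n$ points than a model that is handed $n$ random ones. This hope underlies active learning, curated replay buffers and amending self-training. Rodemann, Jansen and Schollmeyer [22] unify such methods as *reciprocal learning*: parameters are fitted to a sample, and the sample is adapted in light of the fit. Their main theorem concerns the *non-greedy* case, in which one point is added and one removed per round. If the sample adaption is Lipschitz with a small constant, data and parameters converge together.

The object of inference, however, is the population. The optimality result in [22] refers to the training loss. The generalization bounds of Rodemann and Bailie [20] add the distance travelled by the sample to the error of the initial sample, so they do not vanish as learning goes on. This leaves the basic statistical question open. *Can a sample of fixed size, by adapting itself, lead to the population optimum? If so, how fast?*

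Our answer has three parts. First, a convergent sample cannot do it (Theorem 1). Second, a sample that keeps moving can, with no clock and no memory besides the sample itself (Theorem 2). Third, the speed we obtain is optimal up to logarithms (Theorem 3). For $\varepsilon\le 1/n$, the number of rounds after which the parameters stay within $\varepsilon$ of the optimum is

$$
T(\varepsilon)=\frac{M(\varepsilon)}{\pi(\varepsilon)},\qquad
M(\varepsilon)=\varepsilon^{-2}+\frac{\varepsilon^{-1-\nu}}{n},\qquad
\pi(\varepsilon)=\min\{1,\Lambda n(n\varepsilon)^d\},
\tag{1}
$$

where

$$
\nu=\max\Big\{1,\frac{2d-2}{2s+d}\Big\}.
$$

Here $d$ is the number of features, $s$ is the smoothness of the label probability, and $\Lambda\in[1,\infty]$ bounds the density from which features are selected.

The formula has a simple reading. Once the parameters stay within $\varepsilon$ of their limit, a point can only be exchanged for one at distance $O(n\varepsilon)$. Such a candidate arrives with probability at most of order $\pi(\varepsilon)$. The learner needs $\varepsilon^{-2}$ of these exchanges to average out label noise. If the population is rough, it needs another $\varepsilon^{-1-\nu}/n$ of them to walk its points through the feature space.

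## 2. Reciprocal learning with a sample of fixed size

Let $\mathcal X=[0,1]^d$ carry Lebesgue measure $\mu$. A population $\mathbb P_\eta$ is the law of $Z=(X,Y)$ with $X\sim\mu$ and $Y\mid X\sim\mathrm{Bernoulli}(\eta(X))$. For a loss $\ell(z,\theta)$ with $\theta\in\mathbb R^p$, the target is

$$
\theta^*=\theta^*(\eta)=\operatorname*{arg\,min}_\theta\ \mathbb E_{Z\sim\mathbb P_\eta}\,\ell(Z,\theta).
$$

The model need not be well specified.

**Definition 1 (Non-Greedy Reciprocal Learner).** A learner starts from a sample $S_0$ of $n$ independent draws from $\mathbb P_\eta$. In round $t=1,2,\dots$ it does the following.

1. It draws a feature $X_t$ from a distribution $\mu_t$ and receives a fresh label $Y_t\sim\mathrm{Bernoulli}(\eta(X_t))$.
2. It either discards the *candidate* $Z_t=(X_t,Y_t)$ or puts it in the place of one point of $S_{t-1}$. The result is $S_t$, with empirical distribution $\mathbb P_t$.
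3. It outputs $\theta_t=\operatorname*{arg\,min}_\theta\sum_{z\in S_t}\ell(z,\theta)$.

The distribution $\mu_t$ may depend measurably on the *record*, which consists of $t$, $S_0$ and all earlier exchanges with their times. The decision in step 2 may be randomized and may depend on the record and on $Z_t$.

Such a learner may remember everything that has ever been in its sample. Only discarded candidates are forgotten. Our negative results hold in this generality. Our positive result uses the much smaller class that corresponds to the sample adaption functions of [22].

**Definition 2 (Autonomy and Bounded Selection).** A learner is *autonomous* if its rules depend on the record only through $\mathbb P_{t-1}$. It is *$\Lambda$-bounded* if always $\mu_t\le\Lambda\mu$. The value $\Lambda=\infty$ means no restriction.

An autonomous learner knows neither the time nor the order of its points. The adaption map in [22] averages over the random draws, whereas we follow the realized sample on which the model is trained.

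Convergence in [22] is a requirement on all iterates from some time on. We measure accuracy in the same way.

**Definition 3 (Settling Time and Schedule).** The *settling time* is
$$\tau(\varepsilon)=\inf\{t:\|\theta_u-\theta^*\|\le\varepsilon\text{ for all }u\ge t\}.$$
A *schedule* is a non-increasing function $\bar\tau:(0,1/n]\to[0,\infty]$. A learner *keeps* it on a set of populations if, under each of them, with probability at least $0.9$,
$$\tau(\varepsilon)\le\bar\tau(\varepsilon)\quad\text{for all }\varepsilon\le1/n .$$

The range $\varepsilon\le1/n$ covers the accuracies finer than the influence of a single point.

## 3. Familiar examples

**Example 1 (Buffers on a Stream).** For $\Lambda=1$ the candidates are an i.i.d. stream, and the learner only decides what to keep. This covers sliding windows, uniform removal, removal of the point with the largest loss, and retraining on a class-balanced buffer [19].

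**Example 2 (Active Learning with Removal).** Randomized selection in [22] draws from a density proportional to the exponential of a criterion. It is $\Lambda$-bounded if the criterion varies by at most $\log\Lambda$. Choosing the best of $\Lambda$ fresh unlabeled points is $\Lambda$-bounded as well. Maximizing a criterion over all of $\mathcal X$ falls under $\Lambda=\infty$.

**Example 3 (Bandits and Self-Training).** Reading $x$ as an arm and $y$ as its reward gives a bandit that fits its reward model to a finite buffer. Amending self-training draws labels from the fitted model. Theorem 1 also covers learners that mix such pseudo-labels with true ones.

## 4. Consistency of reciprocal learning: The sample must keep moving

Write $g(z,\theta)=\nabla_\theta\ell(z,\theta)$. We make three assumptions on the loss. Section 6 verifies them for ridge logistic regression.

**Assumption 1 (Smoothness and Strong Convexity).** The loss is infinitely differentiable in $(x,\theta)$, and $\gamma I\preceq\nabla_\theta^2\ell\preceq\beta I$ with $\gamma>0$.

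All risk minimizers then lie in the closed ball $\Theta$ of radius $1+\max_z\|g(z,0)\|/\gamma$ around the origin.

**Assumption 2 (Distinct Points Have Distinct Gradients).** There is $\kappa>0$ with $\|g(z,\theta)-g(z',\theta)\|\ge\kappa\|z-z'\|$ for all $z,z'$ and all $\theta\in\Theta$.

**Assumption 3 (Features Matter in Every Direction).** $K\subset\mathbb R^p$ is a compact set. For every $\theta\in K$ and every unit vector $e$, the function $x\mapsto\langle e,g((x,y),\theta)\rangle$ is non-constant for at least one label $y$.

For $s>0$, let $C^s$ be the Hölder space of functions on $\mathcal X$ with $\lceil s\rceil-1$ derivatives, the highest being Hölder continuous with exponent $s+1-\lceil s\rceil$. Fix $H>0$ and $a\in(0,1/2)$, and put

$$
\mathcal H=\{\eta:\ \|\eta\|_{C^s}\le H,\ \ a\le\eta\le1-a,\ \ \theta^*(\eta)\in K\}.
$$

We assume that $\mathcal H$ contains a ball of $C^s$. Constants $c$, $C$ and $n_0$ may depend on the loss, on $d$, $p$ and $\mathcal H$, and on a ball named in the statement. They never depend on $n$, $\Lambda$, $\varepsilon$ or the learner.

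**Theorem 1 (Convergent Samples Are Inconsistent).** *Let Assumptions 1 and 2 hold and fix $n$. Every $C^s$-ball in $\mathcal H$ contains a family*
$$\eta_\xi=\eta_0+\sum_{j=1}^{n+1}\xi_j\phi_j,\qquad \xi\in[-1,1]^{n+1},$$
*such that for every learner of sample size $n$ and Lebesgue-almost every $\xi$,*
$$
\Pr\nolimits_{\eta_\xi}\big(\mathbb P_t\text{ converges weakly and }\theta_t\to\theta^*(\eta_\xi)\big)=0 .
$$

Weak convergence coincides here with the Wasserstein convergence used in [22]. The idea of the proof is that $n$ converging points eventually avoid one of $n+1$ disjoint regions. From then on, the learner obtains only a finite amount of information about that region, however often it queries it.

Thus a consistent learner has to keep its sample in motion while its parameters come to rest. Our main result shows that this is possible.

**Theorem 2 (A Sample of Fixed Size Suffices).** *Let Assumptions 1 and 3 hold. For every $n\ge n_0$ and $\Lambda\in[1,\infty]$ there is an autonomous $\Lambda$-bounded learner that keeps the schedule*
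$$\bar\tau(\varepsilon)=C\,T(\varepsilon)\log^{10}(1/\varepsilon)$$
*on $\mathcal H$. Moreover, for every $\eta\in\mathcal H$, almost surely $\tau(\varepsilon)\le\bar\tau(\varepsilon)$ for all sufficiently small $\varepsilon$. In particular, $\theta_t\to\theta^*$ almost surely.*

The construction divides the sample by function. Some points walk through the feature space and measure the population gradient. Others count the outcomes by their positions. The remaining points compensate for these movements, so that the empirical risk minimizer stays near a target. After each tour, the target makes a gradient step.

The matching lower bound starts from an elementary observation.

**Lemma 1 (Stable Parameters Force Local Exchanges).** *Under Assumptions 1 and 2, if $z$ is exchanged for $z'$ in round $t$, then $\|z-z'\|\le(\beta/\kappa)\,n\,\|\theta_t-\theta_{t-1}\|$.*

**Theorem 3 (Optimality).** *Let Assumptions 1 and 2 hold, and let $\mathcal B\subset\mathcal H$ be a $C^s$-ball. There are $c,\varepsilon_*>0$ such that the following holds for all $n$ and $\Lambda$, with $\varepsilon_j=2^{-j}/n$. If a $\Lambda$-bounded learner keeps $\bar\tau$ on $\mathcal B$, then*
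$$
\sum_{i=0}^{j}2^{\,i-j}\,\frac{\bar\tau(\varepsilon_i)}{T(\varepsilon_i)}\ \ge\ c\qquad\text{whenever }\varepsilon_j\le\varepsilon_* .
\tag{2}
$$
*In particular:*

1. $\limsup_{\varepsilon\to0}\bar\tau(\varepsilon)/T(\varepsilon)\ge c/2$.
2. *If $n\ge1/\varepsilon_*$ and $\bar\tau\le A\,T$ on $[\varepsilon,1/n]$ for some $A\ge1$, then $\bar\tau(\varepsilon)\ge c'A^{-(d+2)}\,T(\varepsilon)$.*

By the second statement, a learner that follows $T$ up to logarithmic factors cannot beat it by more than logarithmic factors at even one accuracy. All proofs are in Appendix A.

## 5. Which rates can reciprocal learners reach?

Let all three assumptions hold and let $n\ge n_0$. We first keep $n$ and $\Lambda$ fixed.

**Corollary 1 (Almost Sure Rates).** *Let $\rho=d+1+\nu$ if $\Lambda<\infty$, and $\rho=1+\nu$ if $\Lambda=\infty$. Some autonomous $\Lambda$-bounded learner satisfies*
$$\|\theta_t-\theta^*\|=O\big((t^{-1}\log^{10}t)^{1/\rho}\big)$$
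*almost surely for every $\eta\in\mathcal H$. For $\alpha>1/\rho$, no $\Lambda$-bounded learner satisfies $\|\theta_t-\theta^*\|=O(t^{-\alpha})$ almost surely for every $\eta\in\mathcal H$.*

| Data selection | $s\ge d/2-1$ | $s<d/2-1$ |
|---|---|---|
| unrestricted | $t^{-1/2}$ | $t^{-1/(1+\nu)}$ |
| bounded density | $t^{-1/(d+2)}$ | $t^{-1/(d+1+\nu)}$ |

Randomized selection is one of the two routes to stability in [22]. The table gives its statistical price. Any finite density bound, however large, brings a curse of dimensionality into the estimation of a finite-dimensional parameter.

Next, we compare a buffer on a stream with a learner that keeps all data and reaches accuracy $\varepsilon$ after about $\varepsilon^{-2}$ rounds.

**Corollary 2 (Buffers on a Stream).** *Let $\Lambda=1$. The schedule of Theorem 2 is at most $C\varepsilon^{-2}\log^{10}(1/\varepsilon)$ for $n^{-1-1/d}\le\varepsilon\le1/n$. Conversely, if a learner keeps a schedule on $\mathcal H$ with $\bar\tau(\varepsilon')\le A\varepsilon'^{-2}$ for all $\varepsilon'\in[\varepsilon,1/n]$, then $\varepsilon\ge cA^{-2}n^{-1-1/d}$.*

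Up to logarithms, $n$ self-selected points can therefore keep pace with the full stream until round $n^{2+2/d}$, and no longer.

## 6. Discussion of assumptions on the loss

Consider ridge logistic regression with intercept. With $\tilde x=(1,x)$ and the sigmoid $\operatorname{sig}$, the gradient is
$$g(z,\theta)=v+\gamma\theta,\qquad v=(\operatorname{sig}(\theta^\top\tilde x)-y)\,\tilde x .$$
Assumption 1 is immediate. On $\Theta$, the first coordinate $v_0$ of $v$ is bounded away from zero. Its sign determines $y$, and $x=(v_1,\dots,v_d)/v_0$. So $z$ is a Lipschitz function of $v$, which is Assumption 2.

Suppose that $\langle e,g\rangle$ is constant in $x$ for both labels. Subtracting the two functions shows that $\langle e,\tilde x\rangle$ is constant, so $e$ points along the intercept. Then $\operatorname{sig}(\theta^\top\tilde x)$ must be constant too. Hence Assumption 3 holds for every compact set $K$ of parameters with non-zero slope vector.

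Assumption 3 cannot be dropped from Theorem 2. The loss $\frac12\|\theta-z\|^2$ satisfies the other two assumptions, but the last coordinate of $\theta_t$ is always a multiple of $1/n$.

## 7. Related work

### 7.1 Reciprocal learning and performative prediction

The contraction argument of [22] builds on performative prediction [18], whose stateful version is studied in [4]. Generalization under such feedback is treated in [20, 21]. The bounds in [20] make no assumption on the added labels, and so cannot profit from them. We use that the labels are true. For uncertainty sampling, [14, 16] identify the modified loss that the algorithm follows. We ask what any rule can achieve at a fixed sample size.

### 7.2 Limited data retention

The closest work is by Immorlica, Lucier, Mobius and Siderius [10]. Their algorithms store only recent data points. They attain the parametric rate for means and linear regression with a memory that grows logarithmically in $1/\varepsilon$. The idea of running a gradient method by curating the retained sample is theirs, and we use it.

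Their points carry time stamps, and their estimate is computed from one part of the memory while a new batch accumulates in the other. In reciprocal learning, every retained point enters the fit in every round. Corollary 2 shows that the sample size needed for the parametric rate on a stream is then polynomial. In the other direction, we impose no recency constraint, and Theorem 2 obtains consistency with constant size and no time stamps. Buffers as the only state also appear in language generation in the limit [12].

### 7.3 Learning with finite memory

Finite-state inference goes back to Cover [5] and Hellman and Cover [9]; see [3] for a survey. Time-invariant finite automata are in general inconsistent [9, 13]. A sample of continuous features has infinitely many states. What limits it is how fast the state can be rewritten without disturbing the fit.

### 7.4 Herding and add-and-remove processes

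Herding [23] and reservoir super-sampling [17] select points to match moments that are known or stored separately. Our compensation step is of this kind, but its target has to be learned and stored by the sample. Grinfeld, Volkov and Wade [8] show that repeatedly removing the point farthest from the mean leads to a random limit. Theorem 1 gives a general reason why convergent rules miss the population value.

### 7.5 Tools from other fields

Stratified quadrature with polynomial control variates and the random-sign lower bound for integration are due to Bakhvalov [2]. We add a constraint on the distance travelled between evaluations. Integration along the Markovian path of a mobile sensor is studied in [1]. The likelihood-ratio argument for Theorem 1 follows the pattern of Kakutani's dichotomy [11]. The bookkeeping for Theorem 2 is a counter machine [15] in reflected Gray code.

## 8. Discussion

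### 8.1 Summary

For non-greedy reciprocal learners, convergence of the data and consistency of the parameters are incompatible. Consistency is attainable at a fixed sample size, and (1) gives its cost up to logarithms.

### 8.2 Limitations

We treat binary labels, a known uniform feature distribution and one label per round. The constants depend on the dimensions, and the logarithmic factors are not optimized. The negative results do not apply to algorithms that keep side statistics of discarded labels. The learner of Theorem 2 serves to establish attainability. It is discontinuous and reads its features to high precision, and we do not propose it for practical use.

### 8.3 Future work

It remains open whether a simple continuous rule can reach the rates of Corollary 1. It would also be useful to know the smallest sample size that permits consistency, as a function of $d$ and $p$.

## Appendix A. Proofs

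Unnumbered constants may change from line to line. Put
$$G_\eta(\theta)=\mathbb E_{Z\sim\mathbb P_\eta}\,g(Z,\theta),\qquad \Delta(x,\theta)=g((x,1),\theta)-g((x,0),\theta).$$
Then
$$
\begin{gathered}
G_{\eta+\phi}(\theta)=G_\eta(\theta)+\int\Delta(x,\theta)\phi(x)\,dx,\\
\gamma\|\theta-\theta^*(\eta)\|\le\|G_\eta(\theta)\|\le\beta\|\theta-\theta^*(\eta)\| .
\end{gathered}
\tag{3}
$$
Consequently $\|\theta^*(\eta+\phi)-\theta^*(\eta)\|\le C\|\phi\|_\infty$.

Assumption 2 gives $\|\Delta\|\ge\kappa$ on $\Theta$. By continuity, for each $\eta_0$ there are then a cube $Q^\circ\subset\mathcal X$, a unit vector $e^\circ$ and $\delta^\circ>0$ with
$$
\langle e^\circ,\Delta(x,\theta)\rangle\ge\kappa/2\qquad\text{for }x\in Q^\circ,\ \|\theta-\theta^*(\eta_0)\|\le\delta^\circ .
\tag{4}
$$
Finally, $T$ is non-increasing, and $1\le\nu<2$ gives
$$
T(\varepsilon/2)\le2^{d+3}\,T(\varepsilon).
\tag{5}
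$$

### A.1 Proof of Lemma 1

The gradients over $S_{t-1}$ sum to zero at $\theta_{t-1}$, and those over $S_t$ sum to zero at $\theta_t$. Hence
$$
g(z',\theta_{t-1})-g(z,\theta_{t-1})=\sum_{\tilde z\in S_t}\big(g(\tilde z,\theta_{t-1})-g(\tilde z,\theta_t)\big).
$$
The left side has norm at least $\kappa\|z-z'\|$. The right side has norm at most $n\beta\|\theta_t-\theta_{t-1}\|$. ∎

### A.2 Proof of Theorem 1

Let $\eta_0$ be the centre of the ball. Choose non-zero smooth functions $\phi_1,\dots,\phi_{n+1}\ge0$ with disjoint compact supports $B_j\subset Q^\circ$. Take them so small that every $\eta_\xi$ lies in the ball and $\|\theta^*(\eta_\xi)-\theta^*(\eta_0)\|\le\delta^\circ$. By (3) and (4), the map $\xi_j\mapsto\theta^*(\eta_\xi)$ is injective when the other coordinates are fixed.

Let $E_j$ be the event that only finitely many accepted candidates have their feature in $B_j$. If $\mathbb P_t$ converges, its limit has at most $n$ atoms and so gives no mass to some $B_j\times\{0,1\}$. This set is closed, so its $\mathbb P_t$-mass tends to zero. Being a multiple of $1/n$, that mass is eventually zero. Thus convergence implies $\bigcup_jE_j$.

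Fix $j$ and $\xi$, and let $\xi'$ be $\xi$ with its $j$-th coordinate set to zero. Let $\mathcal F_t$ be generated by the record after round $t$. The entry for round $t$ is either "discarded" or an accepted candidate together with the place it takes. The likelihood ratio of $\Pr_{\xi'}$ to $\Pr_\xi$ on $\mathcal F_t$ is a product $L_t=L_0\lambda_1\cdots\lambda_t$ with $L_0>0$.

The ratio of the two label probabilities lies in $[a,1/a]$ and equals one outside $B_j$. This remains true if pseudo-labels are mixed in. On an accepted candidate, $\lambda_t$ is this ratio. On "discarded", it is the ratio of the two conditional probabilities of discarding, which also lies in $[a,1/a]$.

Let $\alpha_t$ be the probability under $\xi$, given $\mathcal F_{t-1}$, of accepting a candidate from $B_j$. Accepted candidates contribute at most $\alpha_t/a$ to $\mathbb E_\xi[\,|\lambda_t-1|\mid\mathcal F_{t-1}]$. The entry "discarded" contributes the absolute difference of the two acceptance probabilities, again at most $\alpha_t/a$. Therefore
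$$
\mathbb E_\xi\big[\,|\lambda_t-1|\ \big|\ \mathcal F_{t-1}\big]\le2\alpha_t/a .
$$

We use three standard martingale facts, see [6, Chapter 4]. By the conditional Borel–Cantelli lemma, $\sum_t\alpha_t<\infty$ almost surely on $E_j$. Non-negative adapted variables are almost surely summable wherever their conditional means are, so $\sum_t|\lambda_t-1|<\infty$ there. Since $\lambda_t\ge a$, it follows that $L_\infty=\lim L_t>0$ almost surely on $E_j$. Lastly, $\Pr_{\xi'}(A)\ge\mathbb E_\xi[L_\infty1_A]$ for every $A\in\mathcal F_\infty$.

With $A_\xi=\{\theta_t\to\theta^*(\eta_\xi)\}$, we obtain
$$
\Pr\nolimits_\xi(A_\xi\cap E_j)>0\quad\Longrightarrow\quad\Pr\nolimits_{\xi'}(A_\xi)>0 .
$$
As $\xi_j$ varies, $\xi'$ stays the same and the events $A_\xi$ are disjoint. So the right side holds for at most countably many $\xi_j$. By Fubini's theorem, $\Pr_\xi(A_\xi\cap E_j)=0$ for almost every $\xi$. Summing over $j$ finishes the proof. ∎

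### A.3 Proof of Theorem 2

We fix the scales, prove three auxiliary lemmas, define the learner and then analyze it. Throughout, $n_0$ is sufficiently large and dyadic cubes are half-open. A *snake order* of a finite grid starts in a corner and lists all grid points so that consecutive ones differ by one step in one coordinate.

#### A.3.1 Scales

Put
$$
\lambda=1-\frac{\gamma}{2\beta},\qquad J=\lceil(2p+6)\log_2(2n)\rceil,\qquad w=9+(4p+4)J .
$$
Let $L\ge\max\{8,s\}$ be a fixed power of two. Let $m$ be the largest power of $2^d$ with $b:=n/m\ge b_0w$, where $b_0$ is a large constant chosen in Lemma 2.

Partition $\mathcal X$ into $m$ dyadic cubes of side $R=m^{-1/d}$, called *districts*. Then $b\le C\log n$ and $mR\ge1$, and $R$ is as small as we wish if $n_0$ is large.

For $k\ge0$, let $r_k$ be the largest power of two not exceeding $\min\{R/L,n\lambda^k\}$. Dyadic cubes of side $r_k$ are *$k$-cells*. Since $\lambda\ge1/2$, we have $r_{k+1}\ge r_k/2$. Put
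$$
\zeta_k=\frac{c_0\lambda^k}{k+1},\qquad \bar\varepsilon_k=\min\{\lambda^k,1/n\},
$$
with a constant $c_0\le1$ chosen in A.3.5. These definitions give
$$
\begin{gathered}
\frac1{r_k}\le C\Big(n^{1/d}+\frac1{n\bar\varepsilon_k}\Big),\qquad
\frac n{r_k}\le C\bar\varepsilon_k^{-2},\\
\min\{1,\Lambda mr_k^d\}\ge\frac cb\,\pi(\bar\varepsilon_k).
\end{gathered}
\tag{6}
$$

#### A.3.2 Three lemmas

The *layout* of a sample is the table $(n_{D,y})$ of the numbers of its points with district $D$ and label $y$.

**Lemma 2 (Steering).** *There are constants $c_1,C_1$ and a power of two $c_2\le1$ such that every $\eta\in\mathcal H$ has a layout $\mathcal L(\eta)$, with all entries at least $w$, for which the following holds. Let $S$ have this layout, and let at most $wm$ of its points be reserved. Let $r\le R$ be a power of two, let $\vartheta\in\Theta$ satisfy $\|\vartheta-\theta^*(\eta)\|\le4/n$, and suppose that $u=\sum_{z\in S}g(z,\vartheta)$ has norm at least $C_1r$.*

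*Then there is a union of dyadic cubes of side $c_2r$, of measure at least $c_1mr^d$, with this property: each of its features, given a suitable label, can replace an unreserved point of the same district and label so that $\|u\|$ falls by at least $c_1r$.*

*Proof.* List the pairs $(D,y)$, first with $y=0$ and then with $y=1$, each time with the districts in snake order. Choose the $n_{D,y}$ so that every partial sum is the integer part of the corresponding partial sum of $n\mathbb P_\eta(D\times\{y\})$. For $b_0\ge2/a$ we get $n_{D,y}\ge ab-1\ge ab/2\ge w$. No district holds more than $b+2$ points.

Put $e=u/\|u\|$ and $\varphi_y(x)=\langle e,g((x,y),\vartheta)\rangle$, and let $x_D$ be the centre of $D$. By summation by parts, replacing $n_{D,y}$ with $n\mathbb P_\eta(D\times\{y\})$ changes $\sum n_{D,y}\varphi_y(x_D)$ by at most $C(mR+1)$. On $D$, the linear Taylor term of $\varphi_y$ at $x_D$ integrates to zero, and $\eta$ varies by at most $CR^{s\wedge1}$. Using $n\|G_\eta(\vartheta)\|\le4\beta$ and $1\le mR=nR/b$, we obtain
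$$
\begin{aligned}
\sum_{D,y}n_{D,y}\varphi_y(x_D)&\le n\langle e,G_\eta(\vartheta)\rangle+CnR^{1+(s\wedge1)}+C(mR+1)\\
&\le CnR\,\big(R^{s\wedge1}+1/b\big).
\end{aligned}
$$

Assumption 3 and compactness give $\sum_y\int\|\nabla\varphi_y\|\ge c$, uniformly in $e$ and in $\vartheta$ near $K$. Comparing the integral with its Riemann sum yields $\sum n_{D,y}\|\nabla\varphi_y(x_D)\|\ge cn$. By Taylor's theorem,
$$\inf_D\varphi_y\le\varphi_y(x_D)-\tfrac R2\|\nabla\varphi_y(x_D)\|+CR^2 .$$
For large $b_0$ and small $R$, these bounds give
$$
\sum_{D,y}n_{D,y}\inf_D\varphi_y\le-cnR .
$$

Call $\varphi_y(x)-\inf_D\varphi_y$ the *slack* of a point $(x,y)$ in $D$. Since $\sum_S\varphi_y(x)=\|u\|\ge0$, the slacks sum to at least $cnR$. Each lies in $[0,CR]$. So at least $c'n$ points have slack at least $c'R$, where $c'$ does not depend on $b_0$. If $b_0\ge2/c'$, at least $c'n/2$ of them are unreserved, and these occupy at least $cm$ districts.

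Take one such point $(x,y)$ in each of these districts, and let $x^*$ minimize $\varphi_y$ on the closed district. Then
$$\langle\nabla\varphi_y(x),x^*-x\rangle\le-c'R+CR^2\le-c'R/2 .$$
Hence $x'=x+(r/R)(x^*-x)$ satisfies $\varphi_y(x')\le\varphi_y(x)-c'r/4$.

Choose a dyadic cube of side $c_2r$ in the district whose closure contains $x'$. For small $c_2$ and every $x''$ in this cube, the change $\delta=g((x'',y),\vartheta)-g((x,y),\vartheta)$ has $\langle e,\delta\rangle\le-c'r/8$ and $\|\delta\|\le Cr$. For large $C_1$,
$$
\|u+\delta\|\le\|u\|+\langle e,\delta\rangle+\frac{\|\delta\|^2}{2\|u\|}\le\|u\|-\frac{c'r}{16}.
$$
A sufficiently small $c_1$ completes the proof. ∎

Write $\bar F(Q)$ for the mean of a function $F$ over $Q$, and $e_1,\dots,e_p$ for the standard basis.

**Lemma 3 (Quadrature Along Short Routes).** *For each $k$ there are integers $N_k$ and $V_k\ge\zeta_k^{-2}$ and a random route with finitely many possible values. The route assigns to each district $k$-cells $Q_0,\dots,Q_{N_k}$ inside it. Each step $j\ge1$ is either idle or carries a coordinate $i_j\in\{1,\dots,p\}$ and a weight $|\omega_j|\le C$. Moreover:*

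1. *$Q_0$ is not random, consecutive cells are at distance at most $Cr_k$, and any three consecutive cells are distinct.*
2. *There are at most $CV_k$ non-idle steps in total, and $mN_k\le C'(k+1)^2M(\bar\varepsilon_k)$.*
3. *For $F:\mathcal X\to\mathbb R^p$ in $C^s$, summing over the non-idle steps of all districts,*
$$
\mathbb E\Big\|\frac1{V_k}\sum\omega_j\bar F_{i_j}(Q_j)\,e_{i_j}-\int F\Big\|^2\le C\|F\|_{C^s}^2\,\zeta_k^2 .
$$

*Only $C'$ depends on $c_0$.*

*Proof.* Drop the index $k$. Let $h_0$ be the largest power of two not exceeding $\zeta^{2/(2s+d)}$, and put $h=\min\{R,\max\{Lr,h_0\}\}$. Call dyadic cubes of side $h$ *blocks*.

In each block, choose as *nodes* $L^d$ cells on a regular grid of spacing $h/L$. For a node $Q'$, let $l_{Q'}(Q)$ be its tensor Lagrange polynomial, evaluated at the centre of the cell $Q$. These values are bounded by a constant on the block. Let $\bar l_{Q'}$ be their mean over the cells of the block. Draw a uniform cell $U$ in the block, independently across blocks, and set
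$$
\hat I=\bar F(U)+\sum_{Q'}\big(\bar l_{Q'}-l_{Q'}(U)\big)\bar F(Q').
$$
This is an unbiased estimate of the mean of $F$ over the block. Up to a non-random term, it equals the interpolation residual $\bar F(U)-\sum l_{Q'}(U)\bar F(Q')$.

Cell means of a polynomial of degree less than $L$ form a polynomial of degree less than $L$ in the cell centre, so they are interpolated exactly. By Taylor's theorem, the residual is at most $C\|F\|_{C^s}h^s$. If $h=Lr$, every cell is a node and the residual vanishes. Otherwise $h\le h_0$, and the average of $\hat I$ over the $h^{-d}$ blocks has mean squared error at most
$$C\|F\|_{C^s}^2h^{2s+d}\le C\|F\|_{C^s}^2\zeta^2 .$$

In each district, start in the corner cell and traverse the blocks in snake order. In each block, visit $U$ and the nodes. At each of these cells, make $\lceil\zeta^{-2}h^d\rceil$ steps for each coordinate, with the weight that the cell has in $\hat I$. With $V=\lceil\zeta^{-2}h^d\rceil h^{-d}$, this proves statement 3 and the first half of statement 2.

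Connect the visits by idle steps through adjacent cells, at most $Ch/r$ per block. Then insert two further idle cells between any two consecutive entries. Choose them nearby and distinct from each other, from both entries and from the previously inserted cell. This is possible since a district has at least eight cells per side. Pad all lists in the same way to a common deterministic length $N$. This gives statement 1 and
$$mN\le C\big(V+h^{1-d}/r\big).$$

Put $\nu_0=(2d-2)/(2s+d)$. Since $h\ge\min\{R,h_0\}$,
$$
mN\le C\Big(m+\zeta^{-2}+\frac{mR}{r}+\frac{\zeta^{-\nu_0}}{r}\Big).
$$
By (6), the first three terms are at most $C'(k+1)^2\bar\varepsilon^{-2}$. The last is at most
$$C'(k+1)^2\,\bar\varepsilon^{-\nu_0}\Big(\bar\varepsilon^{-1/d}+\frac1{n\bar\varepsilon}\Big).$$
As $\nu_0+1/d\le2$ and $\nu_0\le\nu$, statement 2 follows. ∎

The next lemma lets an unordered sample tell its points apart. Choose powers of two $\delta_k\le c_2r_{k+1}$ with $\delta_k^{s\wedge1}\le\zeta_k$. Put
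$$W=\lceil100b\rceil,\qquad \chi_k=\frac1{W(k+1)(k+2)} .$$

**Lemma 4 (Colours).** *Up to a null set, $\mathcal X$ has a Borel partition into sets $A_{k,\mathsf c}$, with $k\ge0$ and $0\le\mathsf c<W$, such that $\mu(Q\cap A_{k,\mathsf c})=\chi_k\mu(Q)$ for every dyadic cube $Q$ of side at least $\delta_k$.*

*Proof.* Build independent uniform variables $U_0,U_1,\dots$ from disjoint infinite sets of binary digits of the first coordinate. For $U_j$, use only positions beyond $\max_{k\le j}\log_2(1/\delta_k)$. The sets
$$A_k=\{U_k<(k+1)^{-2},\ \ U_j\ge(j+1)^{-2}\text{ for all }j>k\}$$
are disjoint. Their measures are $1/((k+1)(k+2))$, which sum to one. Split $A_k$ into $W$ equal parts according to $U_k$. Each part is independent of the digits that determine a dyadic cube of side at least $\delta_k$. ∎

A point with feature in $A_{k,\mathsf c}$ has *generation* $k$ and *colour* $\mathsf c$.

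#### A.3.3 The learner

**Roles.** We designate certain triples of district, colour and label as *roles*. A point whose triple is a role is a *worker*. All other points are *ballast*. Colour $0$ belongs to no role. Each district has two *crews* of roles, numbered $0$ and $1$, each consisting of:

- four *scanners*, indexed by $(y,\sigma)\in\{0,1\}\times\{\pm1\}$. Scanner $(y,\sigma)$ has label $y$, and the two scanners with the same sign $\sigma$ share a colour;
- $2p+1$ *tallies*, indexed by the pairs $(i,\sigma)\in\{1,\dots,p\}\times\{\pm1\}$ and by "idle". Each tally is a *register*, meaning a list of $J$ roles.

In the first district, each crew has one more register, its *notebook*. That district also has a single role called the *clock*. All roles other than scanners have label $0$. Within a district, colours are distinct except as stated. There are at most $w<W$ roles per district.

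**Reading the sample.** The *epoch* $k$ is the generation of the clock. Crew $k\bmod2$ is *active*.

Put $q_k=R/r_k\ge8$. At level $k$, a worker shows a digit in $\{0,\dots,q_k-1\}$, namely the position of its $k$-cell along the first axis of its district. The value of a register is the rank of its digit vector in a snake order, counted from zero. Increasing the value by one thus moves a single worker to an adjacent cell.

Fix finite sets $\Gamma_0\subset\Gamma_1\subset\dots\subset\Theta$ such that $\Gamma_k$ is a $\lambda^k$-net of $\Theta$ and $|\Gamma_k|\le C\lambda^{-kp}$. We have $\lambda^{-k}\le n/r_k\le n^2q_k$, and Lemma 3 gives $N_k\le C(n\lambda^{-k})^5$. Since $n^3q_k\le q_k^{\log_2(2n)}$, our choice of $J$ ensures
$$q_k^J>\max\{N_k,|\Gamma_k|^2\}.$$

Through a fixed surjection onto $\Gamma_k^2$, the active notebook encodes a *target* $\vartheta_k$ and an *anchor* $\bar\vartheta_k$. For each possible anchor, fix $\eta_{\bar\vartheta}\in\mathcal H$ that minimizes $\|\theta^*(\eta)-\bar\vartheta\|$ up to $1/n$. Put $u=\sum_{z\in S}g(z,\vartheta_k)$.

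The route of epoch $k$ is read from the feature of the clock. For each $k$-cell $Q$, fix a measurable map from the generation-$k$, clock-coloured part of $Q$ to routes that sends the uniform law to the law in Lemma 3. Such a map exists because the uniform law has no atoms.

**Requests.** To *request* a set $A$ means to draw $X_t$ uniformly from $A$ with probability $\min\{1,\Lambda\mu(A)\}$, and uniformly from its complement otherwise. Candidates outside $A$ are discarded. This selection is $\Lambda$-bounded.

To *move* a worker of colour $\mathsf c$ into a cube $Q$ in epoch $k$ means to request $Q\cap A_{k,\mathsf c}$ and to put the candidate in the worker's place if their labels agree. If several districts make requests, their union is requested, and the candidate is handled by the district in which it falls.

**Rules.** In each round, the learner applies the first applicable rule below. Remaining choices are made lexicographically. Let $C_*$ be twice a constant bound on $|\omega_j|\,\|g(z,\vartheta)\|$ for $\vartheta\in\Theta$.

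1. **Repair.** If a role is held more than once, request $A_{0,0}$ and put the candidate in the place of one holder. Otherwise, if a role is vacant, request the generation-$0$ features of its district and colour. If the label fits, put the candidate in the place of a ballast point.

2. **Layout.** If the layout differs from $\mathcal L(\eta_{\bar\vartheta_k})$, take a pair $(D,y)$ with too few points and request $D\cap A_{k,0}$. If the label is $y$, put the candidate in the place of a ballast point from a pair with too many points. Such a point exists because all entries of $\mathcal L$ are at least $w$.

3. **Balance.** Let $A$ be the set of features in $A_{k,0}$ that, with some label, could replace a ballast point of the same district and label and lower $\|u\|$ by at least $c_1r_k$. If $\mu(A)\ge c_1mr_k^d\chi_k$, request $A$ and make such an exchange if the label permits.

4. **Survey.** In a district, let $j$ be the sum of the active tallies. The district is *unfinished* if $j<N_k$. This rule applies if some district is unfinished. Each unfinished district acts on its active crew as follows.

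   (a) If all four scanners lie in $Q_j$, it requests the generation-$k$ part of $Q_{j+1}$ in the two scanner colours. A candidate $z=(x,y)$ with the colour of sign $\sigma$ replaces scanner $(y,\sigma)$ with probability
   $$\tfrac12\big(1+\sigma\,\omega_{j+1}\,g_{i_{j+1}}(z,\vartheta_k)/C_*\big).$$
   For an idle step, this probability is $\frac12$.

   (b) If three scanners lie in $Q_j$ and scanner $(y,\sigma)$ lies in $Q_{j+1}$, it makes the move that increases tally $(i_{j+1},\sigma)$ by one. For an idle step, it increases the idle tally.

   (c) Otherwise, it moves a scanner from outside $Q_j$ into $Q_j$.

5. **Handover.** All districts are now finished. From the active tallies, compute
$$\hat G_k=\frac{C_*}{V_k}\sum_D\sum_{i=1}^p\big(\mathrm{tally}_D(i,+1)-\mathrm{tally}_D(i,-1)\big)\,e_i .$$
Project $\vartheta_k-\hat G_k/\beta$ onto $\Theta$, and let $\vartheta_{k+1}$ be a nearest point of $\Gamma_{k+1}$. Put $\bar\vartheta_{k+1}=\bar\vartheta_k$ if $k\ge k_*$ and $\|\vartheta_{k+1}-\bar\vartheta_k\|\le1/n$. Otherwise put $\bar\vartheta_{k+1}=\vartheta_{k+1}$. The deterministic index $k_*$ is fixed in A.3.5.

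   Assign to every worker of the inactive crew a destination $(k+1)$-cell, as a fixed function of $k$, $\vartheta_{k+1}$ and $\bar\vartheta_{k+1}$. At level $k+1$, the destinations make the tallies zero, make the notebook encode the new pair, and put the scanners in the starting cell. In each district, move a worker that has not arrived into an adjacent $(k+1)$-cell on a shortest path to its destination. This rule applies until all have arrived.

6. **Tick.** Request the generation-$(k+1)$, clock-coloured part of the $(k+1)$-cell containing the clock. A candidate with label $0$ replaces the clock.

Every quantity in these rules is a function of the unordered sample, so the learner is autonomous.

#### A.3.4 Duration of an epoch

Repair takes at most $2n$ exchanges, each with probability at least $a\chi_0/m$ per round. Its expected duration is at most $Cn^2\log n$. Afterwards each role has exactly one holder forever.

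Let $k_0$ be the epoch at that moment. The expected number of initial points in the clock's role is at most $b/W\le0.01$. So $k_0=0$ with probability at least $0.99$. In epoch $k_0$ the registers may hold arbitrary values. All later epochs start from the state prepared by Rule 5.

Fix an epoch $k$. Rule 2 acts only at its beginning and makes at most $n$ exchanges, since Rules 3 to 6 preserve the layout. Rule 4 increases $j$ after at most six exchanges, so it makes at most $6N_k$ exchanges per district. Rule 5 leaves the active crew untouched, so the destinations do not change. It makes at most $CwR/r_k$ exchanges per district.

For $k>k_0$, each step of the route consists of (a), then (b), then three moves of type (c) from $Q_{j-1}$ to $Q_j$. These moves cannot trigger (b), because $Q_{j-1}\ne Q_{j+1}$. Thus each step is tallied exactly once, and all exchanges under Rules 4 to 6 have length at most $Cr_k$. This length bound also holds if $k=k_0=0$, since $r_0=R/L$.

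In both cases, such an exchange within the epoch raises $\|u\|$ by at most $Cr_k$. We always have $\|u\|\le Cn$, and Rule 3 lowers $\|u\|$ by at least $c_1r_k$. By (6) and Lemma 3, the number of exchanges under Rule 3 is therefore at most
$$C\,(n/r_k+mN_k)\le C(k+1)^2M(\bar\varepsilon_k).$$

Put $\tilde\pi_k=\chi_k\min\{1,\Lambda mr_k^d\}$. By (6),
$$\tilde\pi_k\ge\frac{c\,\pi(\bar\varepsilon_k)}{(k+1)^2\log^2n}.$$
A candidate in a requested set is accepted with probability at least $\min\{a,1/4\}$. A round therefore produces an exchange with probability at least

- $c\tilde\pi_k/m$ under Rules 2 and 6,
- $c\tilde\pi_k$ under Rule 3,
- $c\tilde\pi_kv/m$ under Rules 4 and 5, when $v$ districts make requests.

For Rule 4 or 5, let $N'$ be the bound on exchanges per district. Give each requesting district the budget $N'$ minus the exchanges it has made under that rule, and give the other districts budget zero. The total budget starts at most at $mN'$ and falls with each exchange. When it equals $x$, at least $\lceil x/N'\rceil$ districts make requests. The expected number of rounds spent in the rule is thus at most
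$$\frac{CN'}{\tilde\pi_k}\sum_{v=1}^m\frac mv\le\frac{CmN'\log n}{\tilde\pi_k}.$$

Adding the contributions and using $nm\le\bar\varepsilon_k^{-2}$, we find, for $k>k_0$ and for $k=k_0=0$,
$$
\mathbb E[\text{duration of epoch }k\mid\text{past}]\le C(k+1)^4(\log n)^3\,T(\bar\varepsilon_k).
\tag{7}
$$
If $k_0>0$, epoch $k_0$ still ends almost surely. It contains boundedly many exchanges, and each round produces one with probability bounded away from zero.

#### A.3.5 Accuracy of the target

Let $k>k_0$ and
$$F(x)=(1-\eta(x))\,g((x,0),\vartheta_k)+\eta(x)\,g((x,1),\vartheta_k).$$
Then $\|F\|_{C^s}\le C$ and $\int F=G_\eta(\vartheta_k)$.

The target $\vartheta_k$ is determined before the tick that starts epoch $k$. Given the past and the occurrence of that tick, the new clock has density at most $1/a$ relative to the uniform law on the requested set. So statement 3 of Lemma 3 holds for the actual route, with an extra factor $1/a$.

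Now fix the route, and consider a non-idle step with cell $Q$, coordinate $i$ and weight $\omega$. Let $F_\pm$ be the means of $F_i$ over the two requested parts of $Q$. By Lemma 4 these parts have equal measure, and
$$|F_\pm-\bar F_i(Q)|\le C\delta_k^{s\wedge1}\le C\zeta_k .$$
Given the past and that exchange (a) for this step occurs in the current round, the sign $\sigma$ has mean
$$
\frac{\omega(F_++F_-)/C_*}{2+\omega(F_+-F_-)/C_*}=\frac{\omega\bar F_i(Q)}{C_*}+O(\zeta_k).
$$
The centred signs, in order of occurrence, are bounded martingale differences. There are at most $CV_k$ of them. Adding quadrature error, bias and noise gives
$$
\mathbb E\|\hat G_k-G_\eta(\vartheta_k)\|^2\le C(\zeta_k^2+1/V_k)\le C\zeta_k^2,
$$
with $C$ independent of $c_0$. For small $c_0$, Chebyshev's inequality yields
$$
\Pr\big(k>k_0\text{ and }\|\hat G_k-G_\eta(\vartheta_k)\|>\lambda^k\big)\le\frac{0.01}{(k+1)^2}.
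\tag{8}
$$

The map $\vartheta\mapsto\vartheta-G_\eta(\vartheta)/\beta$ fixes $\theta^*$ and has Lipschitz constant at most $1-\gamma/\beta<\lambda$. For $k>k_0$, outside the event in (8), we therefore have
$$
\|\vartheta_{k+1}-\theta^*\|\le(1-\gamma/\beta)\,\|\vartheta_k-\theta^*\|+C\lambda^k .
$$
Hence there is a constant $C_2$ such that
$$
\|\vartheta_k-\theta^*\|\le C_2\lambda^k
\tag{9}
$$
holds in two senses. It holds for all $k\ge1$ if $k_0=0$ and none of the events in (8) occurs. By Borel–Cantelli, it also holds almost surely for all large $k$.

Let $k_*$ be the first $k\ge1$ with $C_2\lambda^k\le1/(2n)$.

#### A.3.6 Accuracy of the fit

Suppose that $k_0=0$ and that (9) holds for all $k\ge1$. Then $\bar\vartheta_{k_*}=\vartheta_{k_*}$, and all later targets are within $1/n$ of this point. So the anchor never changes again, and Rule 2 is not used after epoch $k_*$.

For $k\ge k_*$ we have $\|\vartheta_k-\bar\vartheta_k\|\le1/n$ and $\|\bar\vartheta_k-\theta^*\|\le2/n$. The choice of $\eta_{\bar\vartheta_k}$ then gives
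$$\|\vartheta_k-\theta^*(\eta_{\bar\vartheta_k})\|\le4/n .$$
Apply Lemma 2 with the workers reserved, and then Lemma 4. Once the layout is in place, Rule 3 applies whenever $\|u\|\ge C_1r_k$. Rules 4 to 6 are therefore reached only when $\|u\|<C_1r_k$.

Let $k>k_*$. Directly after the tick that starts epoch $k$,
$$\|u\|\le Cr_{k-1}+\beta n\|\vartheta_k-\vartheta_{k-1}\|\le Cn\lambda^k .$$
Rule 3 only lowers $\|u\|$, and Rules 4 and 5 leave it below $Cr_k$. So $\|u\|\le Cn\lambda^k$ throughout the epoch. Strong convexity gives $\|\theta_t-\vartheta_k\|\le\|u\|/(\gamma n)$, and hence
$$
\|\theta_t-\theta^*\|\le C_3\lambda^k\qquad\text{throughout every epoch }k>k_* .
\tag{10}
$$

Given $\varepsilon\le1/n$, let $k(\varepsilon)$ be the first $k>k_*$ with $C_3\lambda^k\le\varepsilon$. Then $\lambda^{k(\varepsilon)}\ge c\varepsilon$ and $k(\varepsilon)\le C\log(1/\varepsilon)$. By (10), $\tau(\varepsilon)$ is at most the starting time of epoch $k(\varepsilon)$.

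By (7) and Markov's inequality, epoch $k$ lasts at most $C(k+1)^6(\log n)^3T(\bar\varepsilon_k)$ rounds, except with probability $0.01/(k+1)^2$. Repair lasts at most $Cn^2\log n$ rounds, except with probability $0.01$. All exceptional probabilities together are less than $0.1$. Outside these events, (5) gives, simultaneously for all $\varepsilon\le1/n$,
$$
\begin{aligned}
\tau(\varepsilon)&\le Cn^2\log n+C(\log n)^3\sum_{k<k(\varepsilon)}(k+1)^6\,T(\bar\varepsilon_k)\\
&\le C\,T(\varepsilon)\log^{10}(1/\varepsilon).
\end{aligned}
$$

For the almost sure statement, take a random index beyond $k_*$ and $k_0$ from which (9) holds. After it, the anchor changes at most once, because a new anchor lies within $1/(2n)$ of $\theta^*$. The bounds $\|\vartheta_k-\bar\vartheta_k\|\le1/n$ and $\|\bar\vartheta_k-\theta^*\|\le2/n$ hold as well. The argument for (10) therefore applies to all large $k$.

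By Borel–Cantelli, the duration bounds also hold for all large $k$. The earlier epochs add a finite random time. For small $\varepsilon$, this is absorbed by doubling $C$. ∎

### A.4 Proof of Theorem 3

Fix $j$ with $\varepsilon:=\varepsilon_j\le\varepsilon_*$, where $\varepsilon_*$ is sufficiently small. We may assume $\bar\tau(\varepsilon)<\infty$. Put
$$
\Sigma=\sum_{i=0}^j\varepsilon_i\,\pi(\varepsilon_i)\,\bar\tau(\varepsilon_i)=\sum_{i=0}^j\varepsilon_iM(\varepsilon_i)\,\frac{\bar\tau(\varepsilon_i)}{T(\varepsilon_i)} .
$$
Since $\nu\ge1$, we have $\varepsilon_iM(\varepsilon_i)\le2^{i-j}\varepsilon M(\varepsilon)$. For (2), it therefore suffices to show
$$
\Sigma\ge c\,\big(\varepsilon^{-1}+\varepsilon^{-\nu}/n\big).
\tag{11}
$$

**Step 1: Removing distant labels.** Let $t_i=\lfloor\bar\tau(\varepsilon_i)\rfloor$. Put $r(t)=\sqrt d$ for $t\le t_0$, and $r(t)=4\beta n\varepsilon_i/\kappa$ for $t_{i-1}<t\le t_i$. By Lemma 1, on the event that the schedule is kept, an exchange in round $t\le t_j$ moves a feature by at most $r(t)$.

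Call round $t$ *near* if $X_t$ lies within $r(t)$ of a feature in $S_{t-1}$. Modify the learner as follows. In a round that is not near, it discards the candidate without reading the label. In a near round, it follows the original rule but refuses exchanges longer than $r(t)$.

Run on the same randomness, both learners agree up to round $t_j$ whenever the original keeps its schedule. The output $\hat\theta$ of the modified learner in round $t_j$ thus satisfies
$$
\Pr\nolimits_\eta\big(\|\hat\theta-\theta^*(\eta)\|\le\varepsilon\big)\ge0.9\qquad\text{for all }\eta\in\mathcal B .
\tag{12}
$$

Given the past, a round in $(t_{i-1},t_i]$ is near with probability at most $\min\{1,\Lambda n(2r(t))^d\}\le C\pi(\varepsilon_i)$. For the rounds up to $t_0$, note that $\pi(\varepsilon_0)=n\varepsilon_0=1$. Under every population, the modified learner therefore satisfies
$$
\mathbb E\,\#\{\text{near rounds}\}\le C\Sigma/\varepsilon,\qquad
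\mathbb E\sum_{t\text{ near}}r(t)\le Cn\Sigma .
\tag{13}
$$
Its *transcript* consists of $S_0$, its internal randomness, all selected features and the labels it has read.

**Step 2: Label noise.** Let $\eta_0$ be the centre of $\mathcal B$, and let $\phi\ge0$ be a fixed non-zero smooth function supported in $Q^\circ$. Put $\eta_1=\eta_0+C_4\varepsilon\phi$. By (3) and (4), a large $C_4$ gives $\|\theta^*(\eta_1)-\theta^*(\eta_0)\|>2\varepsilon$. For small $\varepsilon_*$ we have $\eta_1\in\mathcal B$.

By (12), the two laws of the transcript have total variation distance at least $0.8$. Each label read contributes at most $C\varepsilon^2$ to their Kullback–Leibler divergence. The chain rule, Pinsker's inequality and (13) give
$$n+C\Sigma/\varepsilon\ge c\varepsilon^{-2}.$$
Since $n\le1/\varepsilon$, we get $\Sigma\ge c/\varepsilon$ for small $\varepsilon_*$. This proves (11) if $\nu=1$.

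**Step 3: Travel.** Let $\nu>1$ and $h=C_5\varepsilon^{2/(2s+d)}$. Place $I\ge ch^{-d}$ cubes of side $h$ in $Q^\circ$, at mutual distance at least $3h$. On cube $i$, put the bump $\phi_i(x)=c_5h^s\psi((x-x_i)/h)$, where $x_i$ is its corner and $\psi\ge0$ is a fixed non-zero smooth function supported in $(0,1)^d$.

For a small constant $c_5$, all $\eta_\xi=\eta_0+\sum\xi_i\phi_i$ with $\xi\in\{\pm1\}^I$ lie in $\mathcal B$ and satisfy $\|\theta^*(\eta_\xi)-\theta^*(\eta_0)\|\le\delta^\circ/2$. Draw $\xi$ uniformly.

Call a cube *seen* if it contains an initial feature or the feature of a near round. We claim that
$$
\#\{\text{seen cubes}\}\le n+\frac2h\sum_{t\text{ near}}r(t).
\tag{14}
$$
A near round with $r(t)>h$ reveals at most $1\le r(t)/h$ cubes. Every other seen cube has at some time been within distance $h$ of a sample point. Follow each of the $n$ places of the sample through its exchanges. A place that comes within $h$ of $v$ different cubes travels at least $(v-1)h$. The total travel is at most $\sum_{t\text{ near}}r(t)$. This proves (14).

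Suppose that the expected number of seen cubes is at most $I/20$. Then, with probability at least $0.9$, at least $I/2$ cubes are unseen. The likelihood of the transcript involves only the signs of seen cubes. Given the transcript and these signs, the remaining signs are independent and uniform.

If $\|\hat\theta-\theta^*(\eta_\xi)\|\le\varepsilon$, then $\|\hat\theta-\theta^*(\eta_0)\|\le\delta^\circ$, and (3) gives
$$
\Big|\langle e^\circ,G_{\eta_0}(\hat\theta)\rangle+\sum_i\xi_iv_i\Big|\le\beta\varepsilon,
\qquad v_i=\int\langle e^\circ,\Delta(x,\hat\theta)\rangle\,\phi_i(x)\,dx .
\tag{15}
$$
The $v_i$ are determined by the transcript. By (4), they are at least $v_*:=ch^{s+d}$ whenever $\|\hat\theta-\theta^*(\eta_0)\|\le\delta^\circ$.

We use the Littlewood–Offord theorem of Erdős [7]: a sum of $N$ independent uniform signs with coefficients at least $v_*$ lies in a given open interval of length $2v_*$ with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le N^{-1/2}$. For transcripts with $\|\hat\theta-\theta^*(\eta_0)\|\le\delta^\circ$ and at least $I/2$ unseen cubes, the conditional probability of (15) is therefore at most
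$$
\Big(1+\frac{\beta\varepsilon}{v_*}\Big)\sqrt{\frac2I}\le Ch^{d/2}+C\,C_5^{-(s+d/2)} .
$$
This is at most $1/2$ if we choose first $C_5$ large and then $\varepsilon_*$ small. The overall success probability is then at most $0.6$, contradicting (12).

So the expected number of seen cubes exceeds $I/20$. By (13) and (14),
$$nh+Cn\Sigma\ge ch^{1-d}=c'\varepsilon^{-\nu}.$$
Here $nh\le h\varepsilon^{-\nu}$, and $h$ is small. Hence $\Sigma\ge c\varepsilon^{-\nu}/n$. Together with Step 2, this proves (11) and (2).

**Step 4: The two consequences.** The weights in (2) sum to at most $2$, and each fixed term tends to zero as $j\to\infty$. This gives the first consequence, which is trivial if $\bar\tau$ takes an infinite value.

For the second, choose $j$ with $\varepsilon_{j+1}<\varepsilon\le\varepsilon_j$ and write $a_i=\bar\tau(\varepsilon_i)/T(\varepsilon_i)$. Let $l\ge0$ be the smallest integer with $A2^{-l}\le c/2$. The terms of (2) with $j-i>l$ sum to at most $c/2$. For the others, monotonicity and (5) give $a_i\le2^{(d+3)(j-i)}a_j$. Thus
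$$c/2\le2\cdot2^{(d+2)l}a_j\le CA^{d+2}a_j .$$
Finally, $\bar\tau(\varepsilon)\ge\bar\tau(\varepsilon_j)$ and $T(\varepsilon)\le2^{d+3}T(\varepsilon_j)$. ∎

### A.5 Proof of Corollary 1

For fixed $n$ and $\Lambda$, $T(\varepsilon)$ is of order $\varepsilon^{-\rho}$ as $\varepsilon\to0$. The upper bound follows from Theorem 2.

Suppose that a learner has rate $O(t^{-\alpha})$ almost surely on all of $\mathcal H$, with $\alpha>1/\rho$. Take a closed $C^s$-ball $\mathcal B_0\subset\mathcal H$. It is the union over $v\in\mathbb N$ of the sets
$$
\mathcal C_v=\big\{\eta\in\mathcal B_0:\ \Pr\nolimits_\eta\big(\|\theta_t-\theta^*(\eta)\|\le vt^{-\alpha}\text{ for all }t\ge1\big)\ge0.9\big\}.
$$
Each $\mathcal C_v$ is closed. Indeed, if $\eta_i\to\eta$, then $\theta^*(\eta_i)\to\theta^*(\eta)$, and the laws of any finite number of rounds converge in total variation. The defining inequality thus passes to $\eta$ for every finite horizon and every additive tolerance. Now let the tolerance decrease to zero and the horizon increase to infinity.

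By Baire's theorem, some $\mathcal C_v$ contains a $C^s$-ball. On that ball, the learner keeps the schedule $\lceil(v/\varepsilon)^{1/\alpha}\rceil=o(T(\varepsilon))$. This contradicts Theorem 3. ∎

### A.6 Proof of Corollary 2

Put $\varepsilon^\circ=n^{-1-1/d}$, so that $\pi(\varepsilon)=\min\{1,(\varepsilon/\varepsilon^\circ)^d\}$. For $\varepsilon\ge\varepsilon^\circ$ we have $\pi(\varepsilon)=1$. We also have $\varepsilon^{1-\nu}\le n$, because $(1+1/d)(\nu-1)<1$. Hence $T(\varepsilon)\le2\varepsilon^{-2}$, which gives the first claim.

For the converse, choose $j$ with $\varepsilon_{j+1}<\varepsilon\le\varepsilon_j$. For $i\le j$,
$$\bar\tau(\varepsilon_i)/T(\varepsilon_i)\le A\,\pi(\varepsilon_i)\le A\,(\varepsilon_i/\varepsilon^\circ)^{1/2}.$$
With $n_0\ge1/\varepsilon_*$, inequality (2) gives $4A(\varepsilon_j/\varepsilon^\circ)^{1/2}\ge c$. The claim follows. ∎
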